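# A Short Optimality Proof for the Two Stage Interval Time Minimizing Transportation Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Two Stage Interval Time Minimizing Transportation Problem, a product is shipped in two successive stages and the sum of the two shipment times is to be minimized. Sonia, Malhotra and Puri gave a procedure that records a short list of pairs of stage times. Their main theorem says that the smallest sum on this list is the global optimum. This note proves that theorem, for the same procedure, by adding two inequalities. For any schedule, some recorded pair has a maximum no greater than its longer stage time and a minimum no greater than its shorter one. The argument needs no auxiliary theorems. It also shows that one of the two subproblems solved in each round can be omitted.

**Keywords:** Combinatorial Optimization, Time Minimizing Transportation Problem, Bottleneck Objective, Global Optimization.

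## Introduction

A transportation problem asks for shipments $x_{ij}\ge 0$ from sources $i\in I=\{1,\dots,m\}$ to destinations $j\in J=\{1,\dots,n\}$ with prescribed row and column sums. The cost minimizing transportation problem (CMTP) has the objective $\sum c_{ij}x_{ij}$. For integer data, an integral optimum can be found, or infeasibility detected, in polynomial time, even when some routes are closed (Orlin, 1988).

The time minimizing transportation problem (TMTP) has route times $t_{ij}\ge0$ and the objective $\max\{t_{ij}:x_{ij}>0\}$ (Hammer, 1969), (Garfinkel and Rao, 1971). Rapidly growing weights turn it into a CMTP (Satya Prakash, 1982), (Sherali, 1982).

The Two Stage Interval TMTP was introduced in (Sonia, Malhotra and Puri, 2004), called SMP below. Their procedure repeatedly minimizes the longer of the two stage times while tightening a cap on one stage. Their main result, Theorem 8, states that the best pair recorded in this way is globally optimal. It follows seven preparatory theorems: two on an intermediate interval problem, two on the minimality of the recorded times, and three on the infeasible subproblems at which the search stops.

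Related problems have been treated by threshold methods, an idea found in (Edmonds and Fulkerson, 1970). These methods generate all nondominated points of problems with bottleneck criteria (Berman, Einav and Handler, 1990), (Gorski, Klamroth and Ruzika, 2012). A different procedure for the present problem, with a single sequence of pairs, is due to Sharma, Dahiya and Verma (2008); that note is cited from memory. Capacitated variants are studied in (Kaur, Jain, Sharma and Dahiya, 2024) and (Zhou and Xie, 2026).

Polynomial solvability alone has a very short known proof, which tests every pair of thresholds by a flow computation. For a related model, see Lemma 1 and Proposition 1 of (Paladugu and Khurana, 2026). Theorem 8 does not follow just from such enumeration arguments, because it concerns one particular list, and that list can miss nondominated pairs.

The proof given here keeps two ideas of SMP: splitting each source in two, and locating a competing schedule between consecutive caps. SMP also compare a competitor's longer and shorter times with those of the first pair. The simplification is to make this comparison in an arbitrary round and to finish with

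$$u_1+u_2=\max(u_1,u_2)+\min(u_1,u_2).$$

One then need not know which stage is the longer in a recorded pair, whether either time is minimal given the other, or whether the uncapped time increases. The first pair, the two sequences and the ends of the search are all covered by one argument.

The next section describes the procedure, proves the theorem and counts the subproblems. The count stated in SMP needs a small correction when the first pair has equal entries. A shortened algorithm, an example and some remarks follow.

## Theoretical Development

### Mathematical Formulation of Two Stage Interval TMTP

Source $i$ has an availability interval $[a_i,a_i']$ with $0\le a_i\le a_i'$, and destination $j$ has a demand $b_j\ge0$, where

$$0<\sum_I a_i<\sum_J b_j<\sum_I a_i'.$$

The first inequality is implicit in SMP. If it fails, Stage-I ships nothing and the problem is an ordinary TMTP.

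A *schedule* is a pair $X=(Y,Z)$ of nonnegative $m\times n$ matrices such that

$$\sum_{j}y_{ij}=a_i,\qquad \sum_{j}z_{ij}\le a_i'-a_i\quad(i\in I),\qquad \sum_{i}(y_{ij}+z_{ij})=b_j\quad(j\in J).\tag{1}$$

Schedules exist because the total demand lies between the two total availabilities. Put

$$T_1(X)=\max\{t_{ij}:y_{ij}>0\},\qquad T_2(X)=\max\{t_{ij}:z_{ij}>0\},$$

$$T(X)=\max\bigl(T_1(X),T_2(X)\bigr).$$

The problem is

$$\min_X\,[\,T_1(X)+T_2(X)\,].\tag{P}$$

Let $T^1>T^2>\dots>T^s$ be the distinct route times. Both stages ship a positive amount, so every stage time is one of these numbers. Define $r$ by $T^r=\min_X T(X)$.

### Solution Strategy for the Two Stage Interval TMTP

Let $h\in\{1,2\}$ be a stage, $g$ the other stage, and $c$ a number called the *cap*. The *round* $(h,c)$ *admits* the schedules with $T_h(X)<c$, and is *empty* if there are none. A nonempty round first finds a schedule $V$ solving

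$$\min\{T(X):T_h(X)<c\}\tag{2}$$

and sets $u_g=T_g(V)$. It then finds a schedule $W$ attaining

$$u_h=\min\{T_h(X):T_g(X)\le u_g\}.\tag{3}$$

It records the pair $(u_1,u_2)$ together with $W$. Any minimizers may be chosen.

### Procedure for Two Stage Interval TMTP

The *opening round* has $c=\infty$, so its problem (2) does not depend on $h$. Once $V$ is found, $h$ is taken to be the shorter stage of $V$, or Stage-II in a tie. Write $c_0$ for the resulting $u_h$.

Two *sweeps* follow, one for each $h\in\{1,2\}$. Sweep $h$ begins with the round $(h,c_0)$. After recording $(u_1,u_2)$ it passes to the round $(h,u_h)$. It ends at the first empty round.

**Remark** This is the procedure of SMP in different notation.

- Problem (2) is their $P_\beta$ in the opening round, $P_{L\beta}(c)$ in sweep 2, and $P_{U\beta}(c)$ in sweep 1. Their lexicographic optimal solution is one choice of $V$. It fails to be "M-feasible" exactly when the round is empty.
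- Problem (3) is what their $CP_{L\beta}$ or $CP_{U\beta}$ computes. They also impose $T_h(X)\le T_h(V)$, which does not change the minimum because $V$ is feasible in (3).
- They also stop sweep $h$ when $u_h=T^s$ or $u_g=T^1$. In both cases $u_h$ is the minimum of $T_h$ over all schedules, so the next round is empty and the same pairs are recorded.

In their notation the recorded pairs are $(T^{r-p_k},T^{r+q_k})$ and $(T^{r+\tilde q_k},T^{r-\tilde p_k})$, $k\ge0$. The following is therefore their Theorem 8, with termination included.

**Theorem 1** The procedure terminates, and the optimal value of (P) is the least value of $u_1+u_2$ over the recorded pairs. The schedule recorded with a minimizing pair is optimal.

*Proof* In a nonempty round $V$ is feasible in (3), so $u_h\le T_h(V)<c$ and $\max(u_1,u_2)\le T(V)$. The caps of a sweep thus decrease strictly through a finite set, and each sweep ends with an empty round.

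Let $X$ be any schedule, and let $h$ be its shorter stage (either one in a tie). Consider the opening round followed by the rounds of sweep $h$. The first of these admits $X$ and the last does not. Hence some round admits $X$ while the next one does not. Let $V$ and $(u_1,u_2)$ belong to the earlier of these two rounds. Since it admits $X$,

$$\max(u_1,u_2)\le T(V)\le T(X)=\max\bigl(T_1(X),T_2(X)\bigr).\tag{4}$$

The cap $c'$ of the next round is one of $u_1,u_2$. Since that round does not admit $X$,

$$\min(u_1,u_2)\le c'\le T_h(X)=\min\bigl(T_1(X),T_2(X)\bigr).\tag{5}$$

Adding gives $u_1+u_2\le T_1(X)+T_2(X)$, so no schedule beats the least recorded sum. Conversely, every pair is recorded with a schedule $W$ satisfying $T_1(W)+T_2(W)\le u_1+u_2$, by (3). ■

This completes the proof of the main theorem. The next result concerns only the amount of work. A round with cap $T^s$ is known in advance to be empty, so it is neither solved nor counted.

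**Theorem 2** Let the data be rational, and write $c_0=T^{r+q}$, where $0\le q\le s-r$. The procedure has at most $2(s-r-q)+1$ rounds and solves at most $4(s-r-q)+2$ CMTPs. It runs in polynomial time.

*Proof* The counted rounds of a sweep have distinct caps among $T^{r+q},\dots,T^{s-1}$. Two sweeps and the opening round therefore give at most $2(s-r-q)+1$ rounds. Since $s\le mn$, it suffices to express each of (2) and (3) as one CMTP of polynomial size.

As in SMP, replace source $i$ by a Stage-I source with supply $a_i$ and a Stage-II source with supply $a_i'-a_i$. Add a dummy destination with demand $\sum a_i'-\sum b_j$, open only to Stage-II sources. The solutions of this balanced problem are exactly the schedules, with the slacks of (1) in the dummy column. The constraint in (2) or (3) closes some routes. The objective is the largest time used on a designated set of routes: the non-dummy routes of both stages for (2), and those of stage $h$ for (3).

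Scale the supplies and demands to integers and let $N=\sum b_j$. Give a designated route of time $T^k$ the cost $(N+1)^{s-k}$, and every other route the cost $0$. These costs have $O(s\log(N+1))$ bits. If the optimal time is $T^k$, a solution attaining it costs at most $N(N+1)^{s-k}$. An integral solution using a slower designated route costs at least $(N+1)^{s-k+1}$, which is more. So an integral solution of minimum cost attains the optimal time. ■

**Remark** If the first pair has unequal entries, then $q\ge1$ and Theorem 2 gives the bound $4(s-r)-2$ stated in SMP. For $q=0$ that bound can fail. The example below attains $4(s-r)+2$.

## Algorithm

The proof of Theorem 1 uses (3) only through two facts: $u_h\le T_h(V)$, and the stage times of $W$ are at most $u_1$ and $u_2$ respectively. Both remain true if (3) is skipped and one puts $W=V$ and $u_h=T_h(V)$. The same proof therefore establishes the following shortened algorithm.

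**Step 1** Find and record a schedule $V$ minimizing $T$. Set $c_0=\min(T_1(V),T_2(V))$.

**Step 2** For each $h\in\{1,2\}$, start with $c=c_0$. While $c>T^s$ and (2) is feasible, record a solution $V$ of (2) and replace $c$ by $T_h(V)$.

**Step 3** Return a recorded schedule with the least value of $T_1+T_2$.

Since $c_0\le T^r$, the counting in Theorem 2 shows that, for rational data, this algorithm solves at most $2(s-r)+1$ CMTPs.

## Numerical Illustration

Table 1 gives a $2\times3$ instance. Its route times are $6>5>4>1$, so $s=4$.

| | $D_1$ | $D_2$ | $D_3$ | $a_i$ | $a_i'$ |
|---|---|---|---|---|---|
| $S_1$ | 5 | 4 | 1 | 4 | 5 |
| $S_2$ | 4 | 6 | 1 | 1 | 5 |
| $b_j$ | 2 | 2 | 5 | | |

Table 1

Every schedule obeys three restrictions.

- Serving $D_1$ forces $T\ge4$.
- If $T_2<4$, then $D_1$ is served wholly in Stage-I, where $S_2$ has only one unit. Hence $T_1\ge5$.
- If $T_1<4$, then $D_2$ is served wholly in Stage-II, where $S_1$ has only one unit. Hence $T_2=6$.

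The schedules in Table 2 attain these bounds, so the procedure records exactly the three pairs shown.

| Round | Rows of $Y$ | Rows of $Z$ | Pair |
|---|---|---|---|
| opening | (0,2,2), (0,0,1) | (0,0,0), (2,0,2) | (4,4) |
| $h=2,\ c=4$ | (2,2,0), (0,0,1) | (0,0,0), (0,0,4) | (5,1) |
| $h=1,\ c=4$ | (0,0,4), (0,0,1) | (0,0,0), (2,2,0) | (1,6) |

Table 2

The optimal value is $\min\{8,6,7\}=6$. Here $r=3$ and $q=0$. The original procedure solves $6=4(s-r)+2$ CMTPs, and the shortened algorithm solves three.

Now lower $t_{11}$ from 5 to 4. The third restriction still holds, and the second schedule has times $(4,1)$. The opening round of the original procedure records $(4,1)$, and both sweeps are empty. The pair $(1,6)$ is still attainable and nondominated, but it is never recorded.

## Concluding Remarks

a. Although the recorded list can miss nondominated pairs, (4) and (5) show that it dominates every attainable pair once the two times are sorted. The same list therefore minimizes $f(T_1,T_2)$ for every symmetric function $f$ that is nondecreasing in each argument.

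b. The proof of Theorem 1 does not use the constraints (1). It holds for any two real functions that take finitely many values on a nonempty set. The transportation structure is needed only to solve the subproblems efficiently.
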